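# EXACT MONTE CARLO FILTERS FOR DIFFUSIONS OBSERVED AT A HIGH RATE OR IN CONTINUOUS TIME

Claude

*Autonomous unpublished manuscript*

We consider a uniformly elliptic diffusion in any dimension, with bounded drift and bounded Hölder continuous diffusion matrix. A function of class $C_b^2$ of the state is observed in independent white noise, either $m$ times per unit of time or continuously. We construct accept–reject algorithms whose output has exactly the filter distribution. They use the data only through look-ups of partial sums and through the oscillation of these sums over windows of fixed length. Given this input, the expected cost of a draw has a bound that does not involve $m$ and holds also for continuous observations. On the torus, the cost averaged over the observations is in addition bounded uniformly in time, and the smoothing distribution on a grid can be sampled at linear cost. A special case is the exact simulation of such diffusions in finite expected time. Without ellipticity, if the transitions can be simulated, an exact draw at a fixed time needs $O(m)$ of them. Cost is counted in real arithmetic, and the constants are large.

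**1. Diffusions observed in white noise.** The model of this paper has two components.

*State process*: $(X_t)$ is a Markov diffusion in $\mathbb R^d$ with $X_0\sim\pi_0$ and

$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dB_t,\qquad a=\sigma\sigma^T. \tag{1}$$

*Observation process*: $W$ is a standard Brownian motion in $\mathbb R^{d'}$, independent of $X$. At sampling rate $m\in\mathbb N$, with $\delta=1/m$, the observations and their partial sums are

$$Y_j=\delta g(X_{j\delta})+W_{j\delta}-W_{(j-1)\delta},\qquad \eta_t=\sum_{0<j\delta\le t}Y_j. \tag{2}$$

The value $m=\infty$ means that we observe $\eta_t=\int_0^tg(X_u)\,du+W_t$.

The filter $\pi_t$ is the conditional distribution of $X_t$ given $(\eta_u,u\le t)$. Put $G=(g,-|g|^2/2)$. We use the following conditions, with known constants $\kappa\ge1$ and $0<\alpha\le1$.

- (A1) The coefficients are measurable and $g$ is twice continuously differentiable. The norms of $b$, $a$, $G$ and the first two derivatives of $G$ are at most $\kappa$.
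- (A2) $a(x)\ge\kappa^{-1}I$ and $\|a(x)-a(x')\|\le\kappa|x-x'|^\alpha$ for all $x,x'$.
- (A3) $b$, $a$ and $g$ are $\mathbb Z^d$-periodic, and the state is taken modulo $\mathbb Z^d$.

Künsch [17] shows that particle filters based on accept–reject sampling have smaller asymptotic variance than those based on importance resampling. In his Section 4.4 he turns to the model (1)–(2) and looks for methods that behave well when both $m$ and $t$ are large. There he has to abandon accept–reject sampling, because the likelihood of the state path over a fixed interval has no bound that is uniform in $m$. For importance resampling at fixed intervals on a compact manifold, he obtains a bound on the asymptotic variance with coefficients that depend on the data.

We show that the unbounded likelihood can be circumvented, and that accept–reject sampling can even produce independent draws from $\pi_t$ itself. There is then neither a particle approximation nor a discretization error. On the torus the cost of a draw is bounded in $m$ and $t$ simultaneously.

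Section 2 recalls the pathwise form of the filter, due to Clark [8] and Davis [10], and specifies how cost is counted. The same summation by parts is used in the proof of Theorem 5 of [17]. For finite $m$ the data are read once, to form partial sums and running maxima. This pass is shared by all draws and is not included in their cost.

Section 3 treats a fixed time horizon. Under (A1) and (A2), Theorem 1 gives an exact sampler with a cost bound that is the same for all $m\le\infty$. We start from a randomized parametrix expansion, an idea of Bally and Kohatsu-Higa [4] and Andersson and Kohatsu-Higa [2]. This gives unbiased estimators of densities, but they can be negative and so cannot serve as acceptance probabilities. The new step is a random bisection that removes the negative values at bounded expected cost. Theorem 2 drops (A2) and assumes instead that the transitions can be simulated.

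Exact simulation of diffusions in the manner of Beskos and Roberts [5] requires a reduction to unit diffusion matrix and gradient drift. Blanchet and Zhang [6] remove this restriction, with an algorithm of infinite expected running time. The filters of [12, 13] avoid discretization under structural conditions like those of [5], but they remain particle approximations. The method of [21] estimates the unnormalized filter without bias and does not produce draws. Exact methods for models with special structure are given in [7, 16]. We know of no earlier exact sampler of finite expected cost for the general continuous time filter.

Section 4 treats long series under (A1)–(A3). Theorem 3, the main result, bounds the mean cost uniformly in $m$ and $t$. The algorithm uses coupling from the past [20] in the form of Murdoch and Green [19]. It is applied to the minorization of the conditional state process that underlies filter stability; see [3] and Lemma 10 of [17]. The minorizing measures are unknown, but they are filters for a shorter series in reversed time, so the algorithm can call itself. Recursive exact samplers of a different kind appear in [1]. For discrete time models, [11, 18] sample the smoothing distribution exactly under mixing conditions, at a cost polynomial in the length of the series.

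Our constants are very large and grow rapidly with the dimension. The results determine how the cost depends on $m$ and $t$. We do not claim that the algorithms compete with particle filters in practice.

**2. The filter recursion and its cost.** Unless we say otherwise, the data are fixed and arbitrary (continuous if $m=\infty$). The letter $C$ denotes constants that can be computed from $d,d',\kappa,\alpha$ and may change from line to line. Constants $C_\Delta$ may depend also on the window length $\Delta$ introduced below.

2.1. *The likelihood.* Let $\tau_t=\lfloor mt\rfloor/m$, or $\tau_t=t$ if $m=\infty$, and put $\zeta_t=(\eta_t,\tau_t)$. Define

$$\Lambda_{s,t}=\exp\Big(G(X_t)\cdot(\zeta_t-\zeta_s)-\int_s^t(\zeta_u-\zeta_s)\cdot dG(X_u)\Big). \tag{3}$$

For finite $m$ the exponent equals $\sum_{s<j\delta\le t}(g(X_{j\delta})\cdot Y_j-\delta|g(X_{j\delta})|^2/2)$. Bayes' formula therefore gives

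$$\pi_t(\psi)=\frac{\mathbf E[\Lambda_{0,t}\,\psi(X_t)]}{\mathbf E[\Lambda_{0,t}]}, \tag{4}$$

where the expectations are over the state process. For $m=\infty$, (4) is the robust version of the Kallianpur–Striebel formula [8, 9]. With $\psi$ depending on several times, the same formula gives the smoothing distribution.

We have $\Lambda_{s,u}\Lambda_{u,t}=\Lambda_{s,t}$. Hence $\pi_t\propto\pi_sJ_{s,t}$, where

$$J_{s,t}(x,dy)=\mathbf E[\Lambda_{s,t};X_t\in dy\mid X_s=x].$$

2.2. *Reduction to bounded coefficients.* Fix $\Delta=1/\ell$ with $\ell\in\mathbb N$. The $k$th *window* is $[(k-1)\Delta,k\Delta]$, and its oscillation is

$$M_k=\sup_{(k-1)\Delta\le u\le k\Delta}|\zeta_u-\zeta_{(k-1)\Delta}|. \tag{5}$$

If the data end inside a window, that window is cut off there.

Consider window $k$, with left endpoint $s$. Let $\mathcal L$ be the generator of (1) and put

$$\chi_u(x)=(\zeta_u-\zeta_s)\cdot G(x),\qquad \beta_u=b-a\nabla\chi_u,\qquad c_u=\tfrac12\nabla\chi_u^Ta\nabla\chi_u-\mathcal L\chi_u.$$

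By (A1),

$$|\chi_u|\le\kappa M_k,\qquad|\beta_u|\le C(1+M_k),\qquad|c_u|\le C(1+M_k)^2. \tag{6}$$

By Itô's formula, $\exp(-\int_s^t(\zeta_u-\zeta_s)\cdot dG(X_u))$ is the stochastic exponential of $-\int\nabla\chi_u^T\sigma\,dB_u$, multiplied by $\exp\int_s^tc_u(X_u)\,du$. Girsanov's theorem then gives, for $t$ in the window,

$$J_{s,t}(x,dy)=e^{\chi_t(y)}Q_{s,t}(x,dy),\qquad Q_{u,v}\psi(x)=\tilde{\mathbf E}\Big[\psi(X_v)e^{\int_u^vc_r(X_r)dr}\Bigm|X_u=x\Big]. \tag{7}$$

Here $\tilde{\mathbf E}$ refers to the diffusion with matrix $a$ and drift $\beta$. Under (A2) its martingale problem is well posed ([22], Chapter 7), so $Q_{u,v}Q_{v,w}=Q_{u,w}$ within the window. The bounds (6) do not involve $m$, and evaluating $\beta_u$ or $c_u$ requires only two values of $\eta$.

2.3. *Access to the data.* Each of the following has unit cost:

- an arithmetic operation or comparison of real numbers, or an evaluation of exp, log, the integer part or the gamma function;
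- a draw from $\pi_0$ or from a uniform, normal or gamma distribution;
- an evaluation of $b$, $a$, $g$ or a derivative of $g$ at one point;
- a look-up of one value $\eta_u$ or one number $M_k$.

For finite $m$, the partial sums and the $M_k$ can be updated with a bounded number of operations per observation.

For data generated by the model, the $M_k$ are stochastically bounded uniformly in $m$. Indeed, $\tau$ increases by at most one over a window, and different windows use increments of $W$ over intervals with disjoint interiors. Brownian scaling gives

$$M_k\le1+\kappa+\xi_k,\qquad \xi_1,\xi_2,\dots\ \text{i.i.d. copies of }\sup_{u\le1}|W_u|. \tag{8}$$

(For a window without observations we take an independent copy.) The same holds if $g(X)$ in the true observation process is replaced by any process bounded by $\kappa$. Recall that $\mathbf E\exp(\xi_1^2/4)<\infty$.

Partial sums alone would not be enough for our purpose.

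LEMMA 1. *Let $d=d'=1$, $X_t=B_t/32$ and $g(x)=\cos2\pi x$. Suppose an algorithm samples from $\pi_1$ for all data at rate $m$, and sees the data only by looking up values of $\eta$. Then on the data $\eta\equiv0$ it makes at least $2(m-1)/3$ look-ups on average.*

PROOF. Fix $1\le j<m$. Let $\eta_{j\delta}=z$ and let all other partial sums vanish. Relative to $\eta\equiv0$, the likelihood is multiplied by $\exp(z(g(X_{j\delta})-g(X_{(j+1)\delta})))$. As $z\to\pm\infty$, the posterior distribution of $g(X_{(j+1)\delta})$ thus concentrates at $\mp1$.

The likelihood of the later observations lies in $[e^{-1/2},1]$. By Chebyshev's inequality, the event $|X_1-X_{(j+1)\delta}|>1/8$ has posterior probability at most $e^{1/2}/16<1/6$. For large $z$, the values of $\pi_1(g>0)$ for $z$ and $-z$ therefore differ by at least $2/3$. With common random numbers, the runs for $z$, $-z$ and $0$ agree until the $j$th partial sum is looked up. This look-up must hence occur with probability at least $2/3$. Now sum over $j$. □

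**3. Algorithms for a fixed time horizon.** Two elementary facts are used repeatedly. First, an acceptance probability may be replaced by an unbiased estimator of it with values in $[0,1]$. Second, by Wald's identity, the expected cost of repeating independent trials until acceptance is the expected cost of a trial divided by the acceptance probability. In Sections 3.1–3.3 we assume (A1) and (A2).

3.1. *A signed estimator of the density.* Let $\varphi_r$ be the density of $\mathcal N(0,2\kappa rI)$. Let $Z_r(x,y)$ be the density of $\mathcal N(0,r\,a(y))$ evaluated at $y-x$. With $C_0=(2\kappa^2)^{d/2}$,

$$(2\pi\kappa r)^{-d/2}e^{-\kappa|y-x|^2/(2r)}\le Z_r(x,y)\le C_0\,e^{-|y-x|^2/(4\kappa r)}\varphi_r(y-x). \tag{9}$$

Put $\gamma=\alpha/2$, and let $\theta\in(0,1]$ be a constant to be chosen in Section 3.2. We call a subinterval of window $k$ *short* if its length $h$ satisfies $(1+M_k)^2h\le\theta$.

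LEMMA 2. *There is a constant $C_1$, not depending on $\theta$, with the following property. Suppose $\omega:=C_1\Gamma(\gamma)\theta^\gamma\le1/2$, and let $[u,v]$ be short, of length $h$. For all $x,y$ we can generate, at expected cost at most $C$, a random variable $S(x,y)$ with*

$$|S(x,y)|\le4C_0\,\omega\,\varphi_h(y-x),$$

*such that $q(x,y)=Z_h(x,y)+\mathbf E\,S(x,y)$ is a density of $Q_{u,v}(x,dy)$.*

PROOF. We first derive Levi's expansion (see [14]) in a form that needs no regularity of $\beta$ and $c$. For $u\le s<t\le v$ and $r=t-s$, let

$$\Phi_{s,t}(x,y)=\tfrac12\operatorname{tr}\big[(a(x)-a(y))\nabla_x^2Z_r(x,y)\big]+\beta_s(x)\cdot\nabla_xZ_r(x,y)+c_s(x)Z_r(x,y).$$

We have $|\nabla_xZ_r|\le Cr^{-1}|y-x|Z_r$ and $\|\nabla_x^2Z_r\|\le C(r^{-1}+r^{-2}|y-x|^2)Z_r$. The exponential factor on the right of (9) absorbs powers of $|y-x|/\sqrt r$. So (A2) and (6) give

$$\begin{aligned}|\Phi_{s,t}(x,y)|&\le C\big(r^{\gamma-1}+(1+M_k)r^{-1/2}+(1+M_k)^2\big)\varphi_r(y-x)\\&\le C_1\theta^\gamma h^{-1}(r/h)^{\gamma-1}\varphi_r(y-x).\end{aligned} \tag{10}$$

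The second line uses $r\le h$, $\gamma\le1/2$ and $(1+M_k)^2h\le\theta\le1$.

Let $\psi$ be continuous with compact support, and put $F(s,x)=\int Z_{t-s}(x,y)\psi(y)\,dy$. This function is smooth for $s<t$, with derivatives bounded when $s$ stays away from $t$. The substitution $y=x+\sqrt{t-s}\,z$ shows that $F(s,\cdot)\to\psi$ uniformly as $s\uparrow t$. Because $\partial_rZ_r=\frac12\operatorname{tr}[a(y)\nabla_x^2Z_r]$,

$$\big(\partial_s+\tfrac12\operatorname{tr}[a\nabla^2]+\beta_s\cdot\nabla+c_s\big)F(s,x)=\int\Phi_{s,t}(x,y)\psi(y)\,dy.$$

Apply Itô's formula to $F(s,X_s)\exp\int_u^sc_r(X_r)\,dr$ under $\tilde{\mathbf E}$ and let $s\uparrow t$, which is allowed by (10). We obtain the identity of kernels

$$Q_{u,t}=Z_{t-u}+\int_u^tQ_{u,s}\Phi_{s,t}\,ds. \tag{11}$$

Iterating (11) produces $Z_h(x,y)$ and, for $j\ge1$, the terms

$$q_j(x,y)=\int_{u<t_1<\dots<t_j<v}\int Z_{t_1-u}(x,z_1)\prod_{i=1}^j\Phi_{t_i,t_{i+1}}(z_i,z_{i+1})\,dz\,dt, \tag{12}$$

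where $t_{j+1}=v$ and $z_{j+1}=y$. The function

$$\frac{\Gamma(1+j\gamma)}{\Gamma(\gamma)^j}\prod_{i=1}^j\frac1h\Big(\frac{t_{i+1}-t_i}h\Big)^{\gamma-1} \tag{13}$$

is a probability density for $(t_1,\dots,t_j)$. Under it, the $j+1$ spacings divided by $h$ are Dirichlet$(1,\gamma,\dots,\gamma)$. Also $\Gamma(1+j\gamma)\ge1/2$. By (10), the remainder after $j$ iterations has total variation at most $C\omega^j$. Hence $Z_h+\sum_jq_j$ is a density of $Q_{u,v}$.

To generate $S$, choose $j\ge1$ with probability $2^{-j}$ and draw the times from (13). Draw $(z_1,\dots,z_j)$ from the Gaussian bridge density

$$\frac{\varphi_{t_1-u}(z_1-x)\prod_{i=1}^j\varphi_{t_{i+1}-t_i}(z_{i+1}-z_i)}{\varphi_h(y-x)}.$$

Let $S$ be $2^j$ times the integrand of (12), divided by these two densities. Then $\mathbf ES=\sum_jq_j$. By (9) and (10),

$$|S|\le2C_0(2\omega)^j\varphi_h(y-x)\le4C_0\omega\varphi_h(y-x).$$

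The cost is at most $Cj$, and $j$ has mean two. □

3.2. *Removing negative values by bisection.* The estimator $Z_h+S$ is positive near the diagonal if $\theta$ is small. Far from the diagonal, the bound on $S$ does not ensure positivity for any $\theta$. There we use the Chapman–Kolmogorov equation instead. We choose an envelope that, far from the diagonal, is much larger than the convolution of the envelopes for the two halves of the interval. Most bisections can then be rejected before any further work is done.

LEMMA 3. *There are constants $\theta$, $K$ and $c_0>0$, depending only on $d,d',\kappa,\alpha$, with the following property. For every short interval $[u,v]$ of length $h$ and all $x,y$, we can generate at expected cost at most $C$ a random variable $\hat q(x,y)$ such that:*

(i) $0\le\hat q(x,y)\le K\varphi_{2h}(y-x)$;

(ii) $\hat q(x,y)\ge c_0h^{-d/2}$ *if* $|y-x|\le3\sqrt h$;

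(iii) *for every $x$, the function $y\mapsto\mathbf E\,\hat q(x,y)$ is a density of $Q_{u,v}(x,dy)$.*

PROOF. Put

$$K=2^{1+d/2}e^{2\kappa}C_0,\qquad R=\frac{\log(4K)}{\sqrt2-1}>3,\qquad U_h(z)=Ke^{-|z|/\sqrt h}\varphi_{2h}(z).$$

Choose $\theta$ so small that $4C_0\omega\le\frac12e^{-\kappa R^2/2}$. This implies $\omega\le1/2$. We have $\varphi_h(z)=2^{d/2}e^{-|z|^2/(8\kappa h)}\varphi_{2h}(z)$, and $w-w^2/(8\kappa)\le2\kappa$ for all real $w$. Therefore, for all $x,y$,

$$|Z_h(x,y)+S(x,y)|\le2C_0\varphi_h(y-x)\le U_h(y-x). \tag{14}$$

If $|y-x|\le R\sqrt h$, then (9) gives

$$Z_h(x,y)\ge(2\pi\kappa h)^{-d/2}e^{-\kappa R^2/2}\ge e^{-\kappa R^2/2}\varphi_h(y-x)\ge2|S(x,y)|. \tag{15}$$

We define a random variable $V(x,y)\in[0,1]$ for each short interval by the following recursion.

1. If $|y-x|\le R\sqrt h$, return $V=(Z_h+S)/U_h(y-x)$.
2. Otherwise draw $z$ from the normal density $\rho(z)=\varphi_h(z-x)\varphi_h(y-z)/\varphi_{2h}(y-x)$ and compute
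$$p(z)=\frac{U_{h/2}(z-x)\,U_{h/2}(y-z)}{U_h(y-x)\,\rho(z)}.$$
With probability $1-p(z)$ return $0$. With probability $p(z)$ return $V'(x,z)V''(z,y)$, where $V'$ and $V''$ come from independent calls for the left and right halves of the interval.

In step 2, the triangle inequality gives

$$p(z)=K\exp\Big(\frac{|y-x|-\sqrt2\,|z-x|-\sqrt2\,|y-z|}{\sqrt h}\Big)\le Ke^{-(\sqrt2-1)R}=\frac14. \tag{16}$$

Each call thus creates at most $1/2$ new calls on average. The recursion terminates almost surely, after at most two calls on average, and its expected cost is at most $C$.

Put $\hat q=U_h(y-x)V$. Then (i) is clear, and (ii) follows from (15) with $c_0=\frac12(2\pi\kappa)^{-d/2}e^{-\kappa R^2/2}$.

For (iii), let $q$ be the density from Lemma 2. By (14), $q(x,y)/U_h(y-x)\in[0,1]$ for every $x$ and almost every $y$. Let $e$ be the supremum, over all short intervals and all $x$, of

$$\operatorname*{ess\,sup}_y\big|\mathbf EV(x,y)-q(x,y)/U_h(y-x)\big|.$$

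Then $e\le1$. The difference vanishes for $|y-x|\le R\sqrt h$. For the other pairs,

$$\mathbf EV(x,y)=\int\rho(z)p(z)\,\mathbf EV'(x,z)\,\mathbf EV''(z,y)\,dz.$$

By the Chapman–Kolmogorov equation and the definition of $p$, the ratios $q/U$ satisfy the same identity for almost every $y$. Subtract the two identities. All factors lie in $[0,1]$, so Fubini's theorem and (16) give $e\le\frac14\cdot2e$. Hence $e=0$. □

3.3. *The accept–reject sampler.* From now on $\theta$ is as in Lemma 3. We divide window $k$ into

$$n_k=d\ell+\big\lceil(1+M_k)^2\Delta/\theta\big\rceil \tag{17}$$

steps of equal length. All steps are short. The term $d\ell$ is needed only in Section 4.

THEOREM 1. *Assume* (A1) *and* (A2). *For all $m\le\infty$, all $t>0$ and all data, the algorithm below returns a draw with distribution exactly $\pi_t$. Its expected cost is at most*

$$\exp\Big(C_\Delta\sum_{k\le\lceil t/\Delta\rceil}(1+M_k)^2\Big),$$

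*where $C_\Delta$ does not depend on $m$, $t$ or $\pi_0$.*

PROOF. Let $h_1,\dots,h_n$ be the lengths of all steps in $[0,t]$, so that $n=\sum_kn_k$. A trial draws $z_0\sim\pi_0$ and independent increments $z_i-z_{i-1}\sim\varphi_{2h_i}$. It generates independent estimators $\hat q_i$ for the steps and accepts $z_n$ with probability

$$\prod_{i=1}^n\frac{\hat q_i(z_{i-1},z_i)}{K\varphi_{2h_i}(z_i-z_{i-1})}\;\prod_k\exp(\chi^{(k)}-\kappa M_k).$$

Here $\chi^{(k)}$ is the function $\chi$ of window $k$, evaluated at the right endpoint of that window and at the proposed state there. By Lemma 3(i) and (6), all factors lie in $[0,1]$.

By Lemma 3(iii) and (7), the probability that the trial is accepted with $z_n\in dy$ is

$$K^{-n}e^{-\kappa\sum_kM_k}\,(\pi_0J_{0,t})(dy).$$

So the accepted value has distribution $\pi_t$. By (6), the kernel $Q$ of each step has mass at least $e^{-C}$. The expected number of trials is therefore at most

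$$\exp\Big(C\sum_k(n_k+M_k)\Big). \tag{18}$$

Each trial has expected cost at most $Cn$. The bound follows from (17). □

Take $g=0$ and $\eta=0$, and apply the theorem successively on intervals of length at most one. This gives a result that does not involve filtering.

COROLLARY 1. *Under* (A1) *and* (A2), *the value $X_t$ of the diffusion* (1) *can be simulated exactly at expected cost at most $C(1+t)$.*

3.4. *Degenerate diffusions.* Theorem 5 of [17] does not require ellipticity. In its setting one simulates the state at all observation times, so a single importance sample costs $mt$ transitions. We show that an exact draw costs only a bounded multiple of this.

We use the Bernoulli factory of Huber [15]. Let $\lambda>1$ and $\epsilon>0$ be known, and let a coin have unknown success probability $p$ with $\lambda p\le1-\epsilon$. The factory produces an event of probability exactly $\lambda p$ from at most $9.5\lambda/\epsilon$ tosses on average. Such factories are applied to path sampling, in a different way, in [18].

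THEOREM 2. *Assume* (A1). *Let $m<\infty$ and $t=n\delta$, and suppose that we can simulate $X_\delta$ given $X_0=x$ for every $x$. Let $M\ge\sup_{u\le t}|\zeta_u|$ be known. Then $\pi_t$ can be sampled exactly with at most $C(t,M)\,n$ simulated transitions on average, where $C(t,M)$ does not depend on $m$.*

PROOF. Put $D_u=\exp(-\int_0^u\zeta_r\cdot dG(X_r))$, so that $\Lambda_{0,t}=D_te^{G(X_t)\cdot\zeta_t}$. Because $\zeta$ is constant between observations,

$$D_{(i+1)\delta}/D_{i\delta}=\exp\big(-\zeta_{i\delta}\cdot(G(X_{(i+1)\delta})-G(X_{i\delta}))\big)\le e^{2\kappa M}.$$

The Itô calculation of Section 2.2 does not use (A2). It shows that

$$H^{-1}\le\mathbf E[D_t/D_u\mid X_u=x]\le H:=e^{C(1+M)^2t}.$$

It also shows that $D_u^s\exp(-Cs^2(1+M)^2u)$ is a supermartingale for each $s\ge1$.

Put $\bar\lambda=2e^{2\kappa M}$. For $i<n$ we construct a trial $\mathcal S_i(x)$ that either fails or returns a state. The returned state will have the subprobability distribution

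$$(2\bar\lambda H)^{-1}\,\mathbf E[D_t/D_{i\delta};\,X_t\in dy\mid X_{i\delta}=x]. \tag{19}$$

Its success probability is then positive and at most $1/(2\bar\lambda)$.

The trial simulates from $X_{i\delta}=x$ up to the first $j>i$ such that $D_{j\delta}/D_{i\delta}>2$ or $j=n$. Let $\lambda=D_{j\delta}/D_{i\delta}\le\bar\lambda$.

- If $j=n$, it returns $X_t$ with probability $\lambda/(2\bar\lambda H)$ and fails otherwise.
- If $j<n$, let $p$ be the success probability of $\mathcal S_j(X_{j\delta})$, so that $\lambda p\le1/2$. The trial applies the factory to independent runs of $\mathcal S_j(X_{j\delta})$. If the event of probability $\lambda p$ occurs, it makes fresh runs until one succeeds and returns that value. Otherwise it fails.

In the second case the output distribution of $\mathcal S_j(X_{j\delta})$ is multiplied by $\lambda$. So (19) follows by downward induction on $i$ and the strong Markov property. The expected number of runs is at most $19\lambda+\lambda p/p\le20\bar\lambda$.

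Let $N_i(x)$ be the expected number of transitions used by $\mathcal S_i(x)$. Wald's identity gives

$$N_i(x)\le n+20\bar\lambda\,\mathbf E[N_j(X_{j\delta});\,j<n].$$

We iterate this inequality. After $r$ successive stops before $n$, we have $D\ge2^r$. Choose $s$ with $2^s=40\bar\lambda$. The maximal inequality for supermartingales yields

$$N_0(x)\le n\sum_{r\ge0}(20\bar\lambda)^r\,\mathbf P\Big[\sup_{u\le t}D_u\ge2^r\Big]\le2n\,e^{Cs^2(1+M)^2t}.$$

Finally, draw $x\sim\pi_0$, run $\mathcal S_0(x)$, and accept a returned value $y$ with probability $e^{G(y)\cdot\zeta_t-\kappa M}$. The accepted value has distribution $\pi_t$. The overall acceptance probability is at least $e^{-2\kappa M}/(2\bar\lambda H^2)$. □

**4. Cost that is uniform in time.** The bound of Theorem 1 grows exponentially with $t$. We now assume (A1)–(A3) and remove the dependence on $t$. The state space is $E=[0,1)^d$, with uniform distribution $\mu$. The kernels $J_{s,t}$ commute with integer shifts. They therefore induce kernels on $E$, for which the recursion $\pi_t\propto\pi_sJ_{s,t}$ remains valid.

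4.1. *An estimator that is bounded away from zero.* The kernel of a complete window has a density bounded above and below on $E\times E$. We need an estimator that has such bounds surely.

LEMMA 4. *For each complete window $k$ there are numbers $B_k>0$ and $\varepsilon_k\in(0,1)$, computable from $M_k$, with*

$$1/\varepsilon_k\le C_\Delta\exp(C(n_k+M_k)), \tag{20}$$

*such that the following holds. For $x,y\in E$ we can generate a random variable $\hat J_k(x,y)\in[\varepsilon_k,1]$ at expected cost at most $Cn_k$. If $J_k(x,y)$ denotes its mean, the kernel of the window on $E$ is $B_kJ_k(x,y)\mu(dy)$.*

PROOF. Write $n=n_k$ and $h=\Delta/n$. Draw $w\in\mathbb Z^d$ with probability $p_w=3^{-d}2^{-|w_1|-\dots-|w_d|}$. Set $z_0=x$ and $z_n=y+w$, and draw $(z_1,\dots,z_{n-1})$ from the Gaussian bridge density

$$\rho(z)=\frac{\prod_{i=1}^n\varphi_{2h}(z_i-z_{i-1})}{\varphi_{2\Delta}(y+w-x)}.$$

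With independent estimators from Lemma 3, put

$$H=e^{\chi_{k\Delta}(y)}\prod_{i=1}^n\hat q_i(z_{i-1},z_i).$$

By (7), the mean of $H/(p_w\rho(z))$ is a density of the kernel on $E$. Since $\varphi_{2\Delta}(y+w-x)/p_w\le C_\Delta$, Lemma 3(i) gives

$$0\le H/(p_w\rho(z))\le H_1:=C_\Delta K^ne^{\kappa M_k}.$$

The lower bound comes from a control variate. Let $\mathcal T$ be the event that $w=0$ and

$$|z_i-x-(i/n)(y-x)|\le\sqrt h\qquad(0<i<n).$$

This tube has volume $V=(v_dh^{d/2})^{n-1}$, where $v_d$ is the volume of the unit ball. Thus $\mathbf E[\mathbf 1_{\mathcal T}/(p_w\rho(z))]=V$.

Because $n\ge d/\Delta$, we have $|y-x|/n\le\sqrt h$. On $\mathcal T$ all increments therefore have length at most $3\sqrt h$, and Lemma 3(ii) gives

$$H\ge H_0:=e^{-\kappa M_k}(c_0h^{-d/2})^n.$$

Define

$$B_k=H_0V+H_1,\qquad\varepsilon_k=\frac{H_0V}{B_k},\qquad\hat J_k=\frac1{B_k}\Big(H_0V+\frac{H-H_0\mathbf 1_{\mathcal T}}{p_w\rho(z)}\Big).$$

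This variable has the required mean and range. Finally, $H_0V\ge e^{-\kappa M_k}c_0^nv_d^{n-1}$, which gives (20). □

4.2. *A sampler that calls itself in reversed time.* Let $\nu$ be a distribution on $E$, and let $J_1,\dots,J_L$ be any list of kernels with estimators as in Lemma 4. Consider the probability measure proportional to

$$\nu(dx_0)\prod_{i=1}^LJ_i(x_{i-1},x_i)\,\mu(dx_i). \tag{21}$$

Denote the distribution of $x_L$ by $F(\nu;J_1,\dots,J_L)$. For the original list and $\nu=\pi_0$, (21) is the smoothing distribution on the grid and $F=\pi_{L\Delta}$.

The transposed kernel $J_i^*(x,y)=J_i(y,x)$ has an estimator with the same range and cost. Put

$$\nu_i=F(\mu;J_L^*,\dots,J_{i+1}^*)\quad(1\le i<L),\qquad\nu_L=\mu.$$

The following algorithm samples from $F(\nu;J_1,\dots,J_L)$. For $L=0$ it returns a draw from $\nu$. For $L\ge1$ it has three steps, with $e_i=\varepsilon_i/2$.

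1. For $i=L,L-1,\dots,2$, toss a coin with success probability $e_i$, and stop at the first success. Let $i_0$ be its index, or $i_0=1$ if there is no success.
2. If $i_0\ge2$, draw $x_{i_0}\sim\nu_{i_0}$. If $i_0=1$, draw $x\sim\nu$ and $y\sim\nu_1$, and accept with probability $\hat J_1(x,y)$. Repeat until acceptance and set $x_1=y$.
3. For $i=i_0+1,\dots,L$, draw $y,y'$ independently from $\nu_i$ and accept with probability
$$\hat J_i(x_{i-1},y)-e_i\hat J_i(x_{i-1},y').$$
Repeat until acceptance and set $x_i=y$. At the end return $x_L$.

Every draw from $\nu_i$ is an independent call of the same algorithm for the list $J_L^*,\dots,J_{i+1}^*$. Each list that occurs is specified by two indices and a direction, so passing it to a call has bounded cost.

To describe the cost, define a function of finite sequences in $[1,\infty)$ by $T(\varnothing)=1$ and

$$T(A_1,\dots,A_L)=\sum_{i=1}^LA_i\,T(A_L,\dots,A_{i+1})\prod_{l=i+1}^L(1-1/A_l). \tag{22}$$

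By induction, $T\ge1$ and $T$ is nondecreasing in each argument.

LEMMA 5. *The algorithm returns an exact draw from $F(\nu;J_1,\dots,J_L)$. If $\nu$ can be sampled at cost at most $C$, the expected cost is at most $C\,T(A_1,\dots,A_L)$, where $A_i=Cn_i/e_i$.*

PROOF. We use induction on $L$. The case $L=0$ is clear. All recursive calls involve shorter lists, so they return exact draws from the $\nu_i$.

The density of $\nu_i$ at $x_i$ is proportional to $\int\prod_{l>i}J_l(x_{l-1},x_l)\,\mu(dx_l)$. Under (21), $x_1$ therefore has distribution proportional to $\nu_1(dy)\int\nu(dx)J_1(x,y)$. This is what step 2 produces when $i_0=1$. Moreover, $(x_i)$ is a Markov chain with transitions

$$P_i(x,dy)=\frac{J_i(x,y)\,\nu_i(dy)}{\int J_i(x,y')\,\nu_i(dy')}\ge\varepsilon_i\,\nu_i(dy).$$

Hence $P_i=e_i\nu_i+(1-e_i)R_i$, where

$$R_i(x,dy)\propto\Big(J_i(x,y)-e_i\int J_i(x,y')\,\nu_i(dy')\Big)\nu_i(dy).$$

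The acceptance probability in step 3 lies in $[e_i,1]$, and its mean given $y$ is the expression in parentheses. So step 3 samples from $R_i$.

The chain can be generated with independent coins for $i=2,\dots,L$, using $\nu_i$ after a success and $R_i$ after a failure. The states before the last success then have no influence on $x_L$. The algorithm omits exactly these states, which proves that it is exact.

Position $i$ is used only if the coins at $i+1,\dots,L$ all fail. Since $e_l\ge1/A_l$, this has probability at most $\prod_{l>i}(1-1/A_l)$. If position $i$ is used, it needs at most $1/e_i$ trials on average. A trial makes at most two recursive calls and has additional expected cost at most $Cn_i$. Wald's identity, the induction hypothesis and $T\ge1$ now give the bound (22). □

4.3. *Analysis of the cost.* A call can generate many further calls, so (22) is not a contraction. However, a window that lies inside the list at depth $r$ of the recursion has survived $r$ coin tosses. This is enough, even when the $A_i$ are random and have only a first moment.

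LEMMA 6. *If $A_1,A_2,\dots$ are i.i.d. with values in $[1,\infty)$ and $\mathbf EA_1<\infty$, then*

$$\sup_L\mathbf E\,T(A_1,\dots,A_L)<\infty.$$

PROOF. For integers $r\ge0$ put

$$p_r=\mathbf E(1-1/A_1)^r,\qquad s_r=\mathbf E[A_1(1-1/A_1)^r],$$

$$T_r(L)=\mathbf E\Big[T(A_1,\dots,A_L)\prod_{l=1}^L(1-1/A_l)^r\Big].$$

Then $T_r(0)=1$. We insert (22) and use independence and invariance under reversal of the order. For $L\ge1$ this gives

$$T_r(L)=s_r\sum_{i=1}^Lp_r^{\,i-1}\,T_{r+1}(L-i).$$

Let $\Sigma_r(L)=\sum_{l=0}^LT_r(l)$. Since $p_0=1$, we have $T_0(L)=s_0\Sigma_1(L-1)$. For $r\ge1$ we have $p_r\le p_1<1$, and so

$$\Sigma_r(L)\le1+\frac{s_r}{1-p_1}\,\Sigma_{r+1}(L-1),\qquad\Sigma_r(0)=1.$$

By iteration,

$$\sup_L\Sigma_1(L)\le\sum_{j\ge0}\prod_{r=1}^j\frac{s_r}{1-p_1}.$$

By dominated convergence $s_r\to0$, so the series converges. □

THEOREM 3. *Assume* (A1)–(A3). *There is a window length $\Delta$, depending only on $d,d',\kappa,\alpha$, for which the following holds. For all $m\le\infty$, all $t\ge0$ and all data, $\pi_t$ can be sampled exactly, with these bounds on the cost.*

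(i) *If the data satisfy $M_k\le M$ for all $k$, the expected cost of a draw is at most a constant $C(M)$.*

(ii) *If the data are generated by the model, or more generally are random and satisfy* (8), *the cost of a draw, averaged over the data and the algorithm, is at most a constant $C$.*

*The constants do not depend on $t$, $m$ or $\pi_0$. Moreover, the conditional distribution of $(X_0,X_\Delta,\dots,X_{L\Delta})$ given the data up to time $L\Delta$ can be sampled exactly, with the same bounds multiplied by $L+1$.*

PROOF. Let $\bar M_k=M$ in case (i) and $\bar M_k=1+\kappa+\xi_k$ in case (ii). Define $\bar n_k$ by (17) with $\bar M_k$ in place of $M_k$. By (20),

$$A_k\le\bar A_k:=C_\Delta\exp\big(C_2(\bar n_k+\bar M_k)\big),$$

where $C_2$ does not depend on $\Delta$. We take $C_2$ to exceed the constant in (18) by at least one.

The $\bar A_k$ are i.i.d., and constant in case (i). In case (ii),

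$$\log\bar A_k\le C_\Delta+2C_2\Delta\,\xi_k^2/\theta+C_2\xi_k.$$

Fix $\Delta=1/\ell$ with $2C_2\Delta/\theta\le1/8$. Since $\mathbf E\exp(\xi_1^2/4)<\infty$, we get $\mathbf E\bar A_1<\infty$. Lemmas 5 and 6 and the monotonicity of $T$ prove (i) and (ii) for $t=L\Delta$.

For $L\Delta<t<(L+1)\Delta$, run the sampler of Theorem 1 on the last, incomplete window. Use independent draws from $\pi_{L\Delta}$ as initial values, and reduce the output modulo $\mathbb Z^d$. By (18), the expected cost given the data is at most $C\bar A_{L+1}T(\bar A_1,\dots,\bar A_L)$. The two random factors are independent, so the mean is again bounded.

For smoothing, draw $x_L\sim\pi_{L\Delta}$. Under (21), the conditional distribution of $x_{k-1}$ given $x_k,\dots,x_L$ is proportional to $\pi_{(k-1)\Delta}(dx)J_k(x,x_k)$. For $k=L,\dots,1$ we therefore propose exact draws $x\sim\pi_{(k-1)\Delta}$ and accept with probability $\hat J_k(x,x_k)\ge\varepsilon_k$. The expected cost of this step, given the data, is at most $C\bar A_kT(\bar A_1,\dots,\bar A_{k-1})$. Its mean is bounded uniformly in $k$ by independence and Lemma 6. □

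4.4. *Monte Carlo error and likelihood.* Under the conditions of Theorem 3, $N$ independent draws from $\pi_t$ have mean cost $O(N)$, uniformly in $t$ and $m$. For square integrable $\psi$, their average is unbiased for $\pi_t(\psi)$ and has variance exactly $\operatorname{Var}_{\pi_t}(\psi)/N$. Of the asymptotic variance in formula (38) of [17], only the first term remains.

The likelihood can be estimated from the same draws. By Lemma 4,

$$\mathbf E[\Lambda_{0,L\Delta}]=\prod_{k=1}^LB_k\iint\pi_{(k-1)\Delta}(dx)\,J_k(x,y)\,\mu(dy).$$

Replace each double integral by an average of $N$ values $\hat J_k(x,y)$ with $x\sim\pi_{(k-1)\Delta}$ and $y\sim\mu$, all generated independently. Each value lies in $[\varepsilon_k,1]$ and so has relative variance at most $1/\varepsilon_k$. The product is thus a strictly positive unbiased estimator of the likelihood, with relative variance at most

$$\exp\Big(\frac1N\sum_{k=1}^L\frac1{\varepsilon_k}\Big)-1.$$

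In both cases of Theorem 3 the sum has mean $O(L)$. Hence $N$ proportional to $L$ keeps the relative variance bounded in probability, at every sampling rate and for continuous observations.
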